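# Percentile Criteria in Limiting Average Markov Control with Hidden States

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and Definitions

Maximizing the expected long-run average reward of a Markov Decision Process (MDP) says little about the chance that the realized average is poor. Filar, Krass and Ross [9] therefore asked for policies that reach a *target level* $k$ with probability at least $\alpha$, the *percentile*. For a finite MDP they proved that the best percentile is a step function of $k$. Its jumps occur at the optimal gains of the strongly communicating classes of Ross and Varadarajan [15], and its heights are the values of auxiliary 0-1 problems. The theory has since been extended to several simultaneous constraints [7], [10], [12], and to turn-based games [3]. In all of this work the controller sees the state.

When the state is hidden, the decomposition of [15] is unavailable, and the general results concern expectations. Rosenberg, Solan and Vieille [14] proved that the optimal expected averages converge as the horizon grows. Venel and Ziliotto [16] identified the limit with the best expected limiting average, and Chatterjee, Saona and Ziliotto [8] showed that finite-memory policies approach it. The closest work on percentiles is that of Chatterjee and Chmelík [6], who studied the decidability of the case $\alpha=1$. We know of no earlier description of the trade-off between $k$ and $\alpha$ with hidden states.

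We shall show that the classification of [9] requires only a finite state space. For arbitrary action and signal spaces, and with no continuity assumptions, the best percentile is a left-continuous step function of $k$. Its jumps belong to a list of at most $2^{|S|}-1$ levels, where $S$ is the state space, and the list does not depend on the initial distribution. This bound is sharp. The heights are again values of auxiliary 0-1 problems (see Theorem 2 and its Corollaries). When the hidden quantity is an unknown model, the jumps are located by linear programs (see Theorem 3).

For finite action and signal sets we go further. If rewards are observed, then away from the jumps the same step function governs long finite horizons and finite-memory policies (see Theorem 4). Both statements fail for hidden rewards. Even then, the optimal expectation of *every continuous function* of the finite-horizon average converges (see Theorem 5). The linear case is the convergence theorem of [14].

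Several tools are borrowed. Lévy's 0-1 law is standard for tail objectives (e.g., see [5]), and sets of states that are retained up to summable errors appear in the theory of probabilistic automata [1], [4]. Lemma 2 is a version of the invariant measure method of [16] and [8]. The restarting construction in Theorem 4(iii) follows [8]. Theorem 3 combines the subset-indexed programs of [7], [12] with the end components common to several models used in [13]. We now introduce the notation.

The process $\Gamma$ has a finite *state space* $S$, and standard Borel spaces $A$ of *actions* and $Y$ of *signals*. The initial state $X_1$ has law $\mu$. At time $n$ the controller chooses $A_n$, the pair $(X_{n+1},Y_n)$ is drawn from a Borel kernel $q(\cdot\,|X_n,A_n)$, and the reward $r_n=r(X_n,A_n,Y_n)$ is earned. The function $r$ is Borel, with values normalized to $[0,1]$. After $n$ steps the controller knows only the *history* $H_n=(A_1,Y_1,\dots,A_n,Y_n)$. We say that *rewards are observed* if $r$ does not depend on its first argument.

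A *pure policy* $u$ is a sequence of Borel rules $A_n=u_n(H_{n-1})$; it need not be stationary. A general *policy* may also use an independent random seed, and so is a mixture of pure policies. A policy has *finite memory* if a finite automaton reading the history implements it. We write $P_{\mu,u}$ for the law of the play, and $P_{s,u}$ when $X_1=s$. Finally,
$$R_N:=\frac1N\sum_{n=1}^N r_n,\qquad R:=\liminf_{N\to\infty}R_N .$$
The model of [9] is recovered by taking the decision rules as actions and $Y_n=(X_n,X_{n+1})$.

## 2. Percentile Problems under Partial Observation

Fix $\mu$. The first three problems below are those of [9].

**Problem 1.** Decide whether $k$ is *$\alpha$-achievable*, meaning that some policy $u$ satisfies $P_{\mu,u}(R\ge k)\ge\alpha$.

**Problem 2.** Determine $k_\alpha:=\sup\{k: k\text{ is }\alpha\text{-achievable}\}$.

**Problem 3.** Determine $\alpha_k:=\sup_u P_{\mu,u}(R\ge k)$.

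**Problem 4.** Determine the behavior of $\alpha_k^N:=\sup_u P_{\mu,u}(R_N\ge k)$ as $N\to\infty$.

**Remark 1** By conditioning on the seed, we may restrict all four problems to pure policies. Also, Fatou's lemma gives
$$\alpha_k\le\liminf_{N\to\infty}\alpha^N_{k'}\qquad\text{whenever }k'<k. \tag{2.1}$$

## 3. Preliminaries

For a pure policy $u$, let $u[h]$ be its continuation after the history $h$. We shall often use the Markov property: given $X_1,\dots,X_{N+1}$ and $H_N$, the rest of the play has law $P_{X_{N+1},u[H_N]}$. Note that $R$ is unchanged when finitely many stages are deleted.

For a nonempty $B\subseteq S$ put
$$\gamma_k(B):=\sup_{u\text{ pure}}\ \min_{s\in B}P_{s,u}(R\ge k).$$
Call $B$ *$k$-secure* if $\gamma_k(B)=1$, and define its *level*
$$v_B:=\sup\{k: B\text{ is }k\text{-secure}\}\in[0,1].$$
The empty set is secure for every $k$, and $v_\emptyset:=+\infty$. The levels do not depend on $\mu$, and $v_{B'}\ge v_B$ if $B'\subseteq B$. The next lemma replaces the decomposition into communicating classes.

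**Lemma 1** *For every $k$ and every pure $u$ there are Borel maps $G_N$, from histories of length $N$ to $k$-secure sets, such that for every initial distribution*
$$1\{X_{N+1}\in G_N(H_N)\}\longrightarrow 1\{R\ge k\}\quad\text{almost surely.}$$

*Proof*: Since $S$ has finitely many subsets, there is an $\eta\in(0,1)$ such that $\gamma_k(B)<1-\eta$ for every $B$ that is not $k$-secure. Define the Borel map
$$G_N(h):=\{s: P_{s,u[h]}(R\ge k)\ge1-\eta\}.$$
If this set is nonempty, the policy $u[h]$ shows that $\gamma_k(G_N(h))\ge1-\eta$. Hence it is $k$-secure. By the Markov property and Lévy's 0-1 law, $P_{X_{N+1},u[H_N]}(R\ge k)$ converges almost surely to $1\{R\ge k\}$, and the claim follows. □

Next we define the auxiliary 0-1 problem. Let $\mathcal C$ be a family of subsets of $S$ containing $\emptyset$. The controller steers the process, stops, and names a member of $\mathcal C$; he wins if it contains the current state. The value of this *guessing problem* is
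$$\phi(\mathcal C,\mu):=\sup P_{\mu,u}\big(X_{T+1}\in G(H_T)\big). \tag{3.1}$$
The supremum is over pure $u$, bounded stopping times $T\ge0$ of the history, and Borel maps $G$ with values in $\mathcal C$. The rewards play no part in (3.1).

The last lemma is needed only in Section 5. Suppose that $A$ and $Y$ are finite. The set $U$ of pure policies is then compact and metrizable in the product topology. Let $b_n\in\Delta(S)$ be the conditional law of $X_{n+1}$ given $H_n$.

**Lemma 2** *Let $A$ and $Y$ be finite. For $i=1,2,\dots$ run $\Gamma$ under a pure policy $u^i$, and let $\tau^i$ be independent of the play and uniform on an interval of integers whose length tends to infinity. Suppose that $(b_{\tau^i},u^i[H_{\tau^i}])$ converges in law to $\nu$. Then for $\nu$-almost every $(b,u)$ the averages $R_N$ converge $P_{b,u}$-almost surely. If rewards are observed, the limit is $P_{b,u}$-almost surely constant.*

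*Proof*: The pair $(b_n,u[H_n])$ is a Markov chain on $\Delta(S)\times U$. Its transition operator $\Pi$ preserves continuity. Indeed, the probability of each signal is continuous, and the updated pair is continuous wherever that probability is positive. For continuous $g$, the expectation of $\Pi g-g$ at time $\tau^i$ telescopes and tends to $0$. Hence $\nu$ is invariant for $\Pi$.

It follows that $\int P_{b,u}\,d\nu$ is a shift-invariant law on plays. Birkhoff's theorem gives the first claim.

If rewards are observed, then $R$ is a function of the infinite history. Fix a rational $k$ and let $g(b,u):=P_{b,u}(R\ge k)$. By Lévy's law, $g(b_n,u[H_n])\to1\{R\ge k\}$ almost surely. Invariance then gives $\int g(1-g)\,d\nu=0$. As this holds for all rational $k$, the second claim follows. □

## 4. Basic Results

We begin with percentiles close to one, and show that the supremum defining $v_B$ is attained.

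**Theorem 1** *A set $B$ is $k$-secure if and only if $k\le v_B$.*

*Proof*: Only the case $B\neq\emptyset$, $k=v_B$ needs an argument. Let $\mathcal C:=\{C: v_C\ge k\}$, and choose $\varepsilon>0$ so that no level lies in $[k-\varepsilon,k)$. For every $k'$ in that interval, the $k'$-secure sets are exactly the members of $\mathcal C$.

Fix $\delta\in(0,1)$, and put $\varepsilon_j:=\varepsilon/j$ and $\delta_j:=\delta2^{-j}$. For each $j\ge1$ and each nonempty $C\in\mathcal C$, choose a pure policy $u^{j,C}$ with
$$P_{s,u^{j,C}}(R\ge k-\varepsilon_j)>1-\delta_j\qquad(s\in C).$$
Lemma 1, applied at the target $k-\varepsilon_j$, gives maps $G^{j,C}_N$ with values in $\mathcal C$. There are finitely many pairs $(C,s)$. So there is an $L_j\ge1$ such that, for all of them, the event
$$R_N\ge k-2\varepsilon_j\ \text{ and }\ X_{N+1}\in G_N^{j,C}(H_N)\quad\text{for all }N\ge L_j \tag{4.1}$$
has $P_{s,u^{j,C}}$-probability at least $1-\delta_j$.

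We now play in phases, phase $j$ having length $N_j:=\max\{L_j,\,jL_{j+1}\}$. Put $C_1:=B$. In phase $j$, start $u^{j,C_j}$ afresh. At its end, let $C_{j+1}$ be the value of $G^{j,C_j}_{N_j}$ at the history of that phase. If the empty set is ever produced, continue with a fixed action. This defines a pure policy.

Call phase $j$ successful if it starts in a state of $C_j$ and, with time counted from its start, satisfies the two conditions of (4.1) for $L_j\le N\le N_j$. A successful phase ends in a state of $C_{j+1}$. By the Markov property, from any $s\in B$ all phases succeed with probability at least $1-\sum_j\delta_j=1-\delta$.

On this event, consider $t=N_1+\dots+N_{j-1}+\ell$ with $j\ge2$ and $1\le\ell\le N_j$. Treating the cases $\ell<L_j$ and $\ell\ge L_j$ separately, we obtain
$$\sum_{n=1}^t(r_n-k)\ \ge\ -2\sum_{i<j}\varepsilon_iN_i-2\varepsilon_j\ell-L_j .$$
The first two terms on the right are $o(t)$ because $\varepsilon_i\to0$. Also $L_j\le N_{j-1}/(j-1)\le t/(j-1)$. Thus $R\ge k$ on this event, and $\gamma_k(B)\ge1-\delta$. □

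We can now state the main result.

**Theorem 2** *Let $S$ be finite, and let $A$ and $Y$ be arbitrary standard Borel spaces. For every $k$ and every $\mu$,*
$$\alpha_k=\phi(\mathcal B_k,\mu),\qquad\text{where }\ \mathcal B_k:=\{B\subseteq S: v_B\ge k\}. \tag{4.2}$$

*Proof*: By Theorem 1, $\mathcal B_k$ is the family of $k$-secure sets. For any pure $u$, Lemma 1 gives
$$P_{\mu,u}(R\ge k)=\lim_{N\to\infty}P_{\mu,u}\big(X_{N+1}\in G_N(H_N)\big)\le\phi(\mathcal B_k,\mu).$$

Conversely, take $u,T,G$ as in (3.1), and $\delta>0$. Follow $u$ until time $T$. Then change to a pure policy that yields $R\ge k$ with probability at least $1-\delta$ from each state of $G(H_T)$. The resulting pure policy reaches the target with probability at least $(1-\delta)P_{\mu,u}(X_{T+1}\in G(H_T))$. □

Let $w_1>\dots>w_p$ be the distinct levels of nonempty sets, so that $p\le2^{|S|}-1$. Put $w_{p+1}:=-\infty$ and $\phi_j:=\phi(\mathcal B_{w_j},\mu)$. Since $S\in\mathcal B_{w_p}$, we have $\phi_1\le\dots\le\phi_p=1$.

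**Corollary 1** *We have $\alpha_k=0$ for $k>w_1$, and*
$$\alpha_k=\phi_j\qquad\text{for }w_{j+1}<k\le w_j .$$
*If $S$ is partitioned into cells $S_1,\dots,S_d$ and $Y_n$ reveals the cell of $X_{n+1}$, then $k\mapsto\alpha_k$ has at most $\sum_i(2^{|S_i|}-1)$ jumps.*

*Proof*: The formula is immediate from (4.2). For the second claim, intersect the guess $G_N(H_N)$ of Lemma 1 with the current cell. This shows that (4.2) remains true when $\mathcal B_k$ is restricted to subsets of cells. Hence only the levels of those subsets can be jumps. □

In particular, a fully observed MDP with an arbitrary action space has at most $|S|$ jumps. The bound of Corollary 1 cannot be improved.

**Example 1** Let $S=A=\{1,\dots,m\}$. Every state is absorbing, and signals are uninformative. State $s$ has initial probability $2^{s-1}/(2^m-1)$. It pays $2^{1-s}$ under action $s$, and $0$ under every other action.

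A pure policy is a sequence of actions. It gives $R\ge k$ in state $s$ exactly when action $s$ has lower frequency at least $k2^{s-1}$. Hence $v_B=1/\sum_{s\in B}2^{s-1}$, and
$$\alpha_k=\min\Big\{1,\ \frac{\lfloor1/k\rfloor}{2^m-1}\Big\}\qquad(k>0).$$
This function has $2^m-1$ jumps. To attain the bound for any partition, take one such process for each cell, and scale their rewards by constants with pairwise irrational ratios.

**Corollary 2** *Let $\alpha\in(0,1]$ differ from $\phi_1,\dots,\phi_p$. Then*
$$k_\alpha=\max\{w_j:\phi_j\ge\alpha\}, \tag{4.3}$$
*and a pure policy achieves $k_\alpha$ itself at percentile $\alpha$.*

*Proof*: By Corollary 1, $\alpha_k\ne\alpha$ for all $k$. Hence $k$ is $\alpha$-achievable exactly when $\alpha_k>\alpha$, that is, when $k$ is at most the right side of (4.3). Remark 1 supplies a pure policy. □

Formula (4.3) extends Theorem 5 of [9]. Example 2 below shows that it can fail at the excluded values of $\alpha$.

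Hidden states also allow several constraints to be treated as one. Take rewards $r^1,\dots,r^d$ with limiting averages $R^1,\dots,R^d$. For $\mathbf k\in[0,1]^d$, let $\mathcal P(\mathbf k)$ be the closure of the set of $\boldsymbol\alpha\in[0,1]^d$ for which a single policy satisfies $P_{\mu,u}(R^i\ge k^i)\ge\alpha^i$ for all $i$.

**Corollary 3** *Only finitely many different regions $\mathcal P(\mathbf k)$ occur as $\mathbf k$ ranges over $[0,1]^d$.*

*Proof*: Each region is compact, convex and closed downward in $[0,1]^d$. It is therefore determined by the numbers $\sup_u\sum_i\lambda_iP_{\mu,u}(R^i\ge k^i)$, where $\lambda$ is a probability vector. Add to the state a constant hidden index $i$ with law $\lambda$, and pay $(1+r^i-k^i)/2$. The number in question is the best percentile of this process at the target $1/2$. By Theorem 2 it equals $\phi(\mathcal C,\mu\otimes\lambda)$, where $\mathcal C$ is a family of subsets of $S\times\{1,\dots,d\}$ that does not depend on $\lambda$. The vector $\mathbf k$ enters only through $\mathcal C$, and there are finitely many such families. □

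We next locate the jumps when the hidden quantity is the model itself. Let $S=\Theta\times O$, with $A$ finite. The parameter $\theta\in\Theta$ is hidden and constant. The component $x_n\in O$ is observed, and $x_1$ is fixed. Under $\theta$, the transition law is $p_\theta(x'|x,a)$ and the reward is $r_\theta(x,a)$.

For nonempty $J\subseteq\Theta$, a *$J$-component* is a nonempty set $D$ of pairs $(x,a)$ with three properties:

- the laws $p_\theta(\cdot|x,a)$, $\theta\in J$, agree at every pair of $D$ (we write $p$ for the common law);
- every possible successor of a pair of $D$ is a state of $D$;
- the resulting graph on the states of $D$ is strongly connected.

Distinct maximal $J$-components have no state in common. For each maximal one, let $v(J,D)$ be the value of the linear program
$$\begin{aligned}
\max\quad&t\\
\text{s.t.}\quad&\sum_{(x,a)\in D}r_\theta(x,a)z_{xa}\ge t&&\theta\in J\\
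&\sum_{(x,a)\in D}\big(1\{x=x'\}-p(x'|x,a)\big)z_{xa}=0&&x'\in O\\
&\sum_{(x,a)\in D}z_{xa}=1,\qquad z\ge0.
\end{aligned}$$
Let $\mathcal G_k$ consist of $\emptyset$ and of all sets $J\times\{x\}$ such that $x$ is a state of a maximal $J$-component $D$ with $v(J,D)\ge k$.

**Theorem 3** *In this model $\alpha_k=\phi(\mathcal G_k,\mu)$. Hence, for every prior on $\Theta$, the jumps lie among the values of at most $(2^{|\Theta|}-1)|O|$ linear programs.*

*Proof*: Let $z$ be optimal for $(J,D)$. Let $z^\circ>0$ be the stationary state-action frequencies of uniform randomization on $D$. For $0<\varepsilon<1$, choose actions in proportion to $(1-\varepsilon)z+\varepsilon z^\circ$. Under each $\theta\in J$ this gives an irreducible chain with those frequencies, so $R\ge(1-\varepsilon)v(J,D)$ almost surely. Almost every seed yields a pure policy with the same property. Thus $\mathcal G_k\subseteq\mathcal B_k$, and $\phi(\mathcal G_k,\mu)\le\alpha_k$ by Theorem 2.

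Conversely, fix a pure policy. Let $D_\infty$ be the set of pairs used infinitely often. Let $J$ be the set of those $\theta$ for which the observed play satisfies the following conditions:

- every transition made has positive probability under $p_\theta$;
- at each pair of $D_\infty$, the empirical law of the successors converges to $p_\theta$;
- the lower limiting average of $r_\theta$ is at least $k$.

The set $J$ is a function of the infinite history. The true parameter satisfies the first two conditions almost surely, by the strong law. So it belongs to $J$ almost surely on $\{R\ge k\}$.

If $J\ne\emptyset$, the first two conditions make $D_\infty$ a $J$-component. Let $D$ be the maximal one containing it. Any limit point of the empirical state-action frequencies is feasible for the program of $(J,D)$ with $t=k$. Hence $J\times\{x_{N+1}\}\in\mathcal G_k$ for all large $N$.

Let $J_N$ be a most probable value of $J$ given $H_N$. By Lévy's law, $J_N=J$ for all large $N$, almost surely. At time $N$, guess $J_N\times\{x_{N+1}\}$ if this set is in $\mathcal G_k$, and guess $\emptyset$ otherwise. Letting $N\to\infty$ gives $\phi(\mathcal G_k,\mu)\ge P(R\ge k)$. □

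For $|\Theta|=1$ these are the linear programs of [9], and $\phi(\mathcal G_k,\mu)$ is the value of the auxiliary MDP in Theorem 4 of that paper.

## 5. Finite Horizons and Finite Memory

Throughout this section $A$ and $Y$ are finite. We treat observed rewards first.

Call $B$ *$k$-sure* if one pure policy gives $P_{s,u}(R\ge k)=1$ for all $s\in B$. Let $c_B\le v_B$ be the supremum of such $k$, and put $\mathcal A_k:=\{B:c_B\ge k\}$. Write $\alpha_{k+}$ for the right limit of the percentile function at $k$. By Corollary 1, it equals $\alpha_k$ for all but finitely many $k$.

**Theorem 4** *If rewards are observed, then for every $k$:*

*(i) $\alpha_k=\phi(\mathcal A_k,\mu)$;*

*(ii) $\alpha_{k+}\le\liminf_N\alpha_k^N\le\limsup_N\alpha_k^N\le\alpha_k$;*

*(iii) for every $\alpha<\alpha_{k+}$, a pure finite-memory policy achieves $k$ at percentile $\alpha$.*

*Proof*: We first show that
$$\limsup_{N\to\infty}\alpha_k^N\le\phi(\mathcal A_k,\mu). \tag{5.1}$$
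This is trivial for $k\le0$. For $k>0$, choose $\varepsilon\in(0,k)$ so that no $c_B$ lies in $[k-\varepsilon,k)$. Put $\psi(b):=\phi(\mathcal A_k,b)$. This function is Lipschitz, being a supremum of linear functions with coefficients in $[0,1]$. Since a guessing plan can be preceded by any action, $\psi(b_n)$ is a supermartingale under every pure policy.

Let $u^N$ be a pure policy attaining $\alpha_k^N$. Fix $\delta\in(0,1)$, and let $\Lambda_N$ be the event that $R_N\ge k$ and $\psi(b_n)\le1-\delta$ for all $n<N$. The maximal inequality gives
$$\alpha_k^N\le\frac{\psi(\mu)}{1-\delta}+P_{\mu,u^N}(\Lambda_N). \tag{5.2}$$

Let $\tau$ be uniform on $\{0,\dots,N-1\}$ and independent of the play. Pass to a subsequence along which $\alpha_k^N$ tends to its upper limit and $(b_\tau,u^N[H_\tau])$ converges in law to some $\nu$. Consider the continuous functions
$$g_\ell(b,u):=(1-\psi(b))\,P_{b,u}(R_\ell\ge k-\varepsilon).$$
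By Lemma 2, for $\nu$-almost every $(b,u)$ the averages converge to a constant. If that constant is below $k-\varepsilon$, the second factor tends to $0$. Otherwise the support of $b$ is $(k-\varepsilon)$-sure, so it belongs to $\mathcal A_k$ and the first factor vanishes. Therefore $\int g_\ell\,d\nu\to0$.

For $0\le t<N$, form the average of $r_{t+1},\dots,r_{t+\ell}$. The mean of these $N$ averages is at least $R_N-\ell/N$. So on $\Lambda_N$, a fraction of at least $\varepsilon-\ell/N$ of them are at least $k-\varepsilon$. By the Markov property,
$$E\,g_\ell(b_\tau,u^N[H_\tau])\ge\delta(\varepsilon-\ell/N)\,P_{\mu,u^N}(\Lambda_N).$$
Letting $N\to\infty$ and then $\ell\to\infty$ shows that $P_{\mu,u^N}(\Lambda_N)\to0$ along the subsequence. Letting $\delta\to0$ in the resulting bound from (5.2) proves (5.1).

For $k'<k$ close to $k$ we have $\mathcal A_{k'}=\mathcal A_k\subseteq\mathcal B_k$. So (2.1), (5.1) and Theorem 2 give
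$$\alpha_k\le\phi(\mathcal A_{k'},\mu)=\phi(\mathcal A_k,\mu)\le\alpha_k .$$
This proves (i), and (ii) follows from (2.1) and (5.1).

For (iii), choose $k'>k$ so that no $c_B$ lies in $(k,k']$. Then $\mathcal A_{k'}$ is exactly the family of $k'$-sure sets, and $\phi(\mathcal A_{k'},\mu)=\alpha_{k+}$ by (i). For each nonempty $C\in\mathcal A_{k'}$, fix a policy $u^C$ showing that $C$ is $k'$-sure. By Fatou's lemma there is one $L$ such that $E_{s,u^C}R_L\ge k$ for all these $C$ and all $s\in C$.

Starting from $C$, play $u^C$ for $L$ steps, and let $h$ be the resulting history. Replace $C$ by the set of states that can be reached from $C$ with positive probability along $h$. The policy $u^C[h]$ shows that this set is again $k'$-sure, so the procedure can be repeated forever. It uses finite memory. At the start of each block the true state lies in the current set, so each block average has conditional mean at least $k$. The strong law for bounded martingale differences gives $R\ge k$ almost surely.

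Finally, precede this procedure by a guessing plan for $\mathcal A_{k'}$ that wins with probability greater than $\alpha$. Such a plan has bounded length, so the memory remains finite. □

The next two examples show that Theorem 4 needs observed rewards. The first also shows that the finite-memory theorem of [8], which allows hidden rewards, does not extend to percentiles.

**Example 2** Fix $\rho\in(0,1)$. There are four states, the initial state is 1, and signals are uninformative. State 2 pays 1 and the others pay 0. There are two actions:

- *wait* sends 3 to 1 with probability $1/2$;
- *switch* sends 1 to 2 with probability $\rho$, sends 2 to 3, and sends 3 to 4.

In all other cases the state is unchanged.

Suppose that the controller switches repeatedly, waiting $c+j$ steps after the $j$-th switch. Outside an event of probability at most $2^{-c}$, no waiting period ends in state 3. Apart from that event, the states just after the switches follow a two-state chain, in which "2" leads to "not 2", and "not 2" leads to "2" with probability $\rho$. In this chain "2" has frequency $\rho/(1+\rho)$. The waiting periods grow linearly, so summation by parts gives the same time average. Thus $\alpha_k=1$ at $k=\rho/(1+\rho)$.

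On the other hand, an action sequence with finitely many switches gives $P(R>0)\le\rho$. A fixed word that begins with a switch and contains three switches leads to state 4 with positive probability from every state. A finite automaton, even a randomized one, that switches infinitely often almost surely repeats some such word infinitely often, and then $R=0$ almost surely. So *every finite-memory policy has $P(R>0)\le\rho$*. The same observations show that no policy has $P(R>0)=1$. Hence (4.3) fails at $\alpha=1$.

**Example 3** States 1, 2 and 3 pay 0, 1 and 0, and signals are uninformative. One action holds the state, and the other sends $s$ to $\min\{s+1,3\}$. Let $\mu=(\frac12,\frac12,0)$ and $0<k<\frac12$. At most one of the two initial states can end in state 2, so $\alpha_k=\frac12$. Advancing once, at time $\lfloor N/2\rfloor$, gives $\alpha^N_k=1$ for all large $N$.

With hidden rewards, then, long finite horizons differ from the infinite one. They nevertheless have a limit of their own. The idea of the proof is to sample a long play at a few random times, and to prolong the stationary behavior found at each of them.

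**Theorem 5** *For every continuous $f:[0,1]\to\mathbb R$, the values $V_N:=\max_uE_{\mu,u}f(R_N)$ converge as $N\to\infty$.*

*Proof*: By uniform approximation and scaling, we may assume that $f$ is 1-Lipschitz with values in $[0,1]$. Fix an integer $K\ge1$. Since $V_N-V_{K\lfloor N/K\rfloor}\to0$, the upper and lower limits of $V_N$ may be computed along $N=KL$. We write $\langle\,\cdot\,|\,\cdot\,\rangle$ for a conditional law.

*Step 1: lower value functions.* For $0\le j\le K$, let $\mathcal D_j$ be the compact set of probability laws on $S\times[0,j/K]$. For $\beta\in\mathcal D_j$, start the process with a hidden pair $(X_1,Z)$ of law $\beta$. The variable $Z$ records reward already earned, and does not affect the dynamics. Define
$$V_{j,L}(\beta):=\max_uE_{\beta,u}\,f\Big(Z+\frac1{KL}\sum_{n=1}^{(K-j)L}r_n\Big),\qquad W_j:=\liminf_{L\to\infty}V_{j,L}.$$
Then $W_K(\beta)=E_\beta f(Z)$. Also $W_0(\beta_0)=\liminf_NV_N$, where $\beta_0$ is the law of $(X_1,0)$ under $\mu$.

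If $(X,Z)$ and $(X',Z')$ are coupled with laws $\beta$ and $\beta'$, then
$$|V_{j,L}(\beta)-V_{j,L}(\beta')|\le P(X\ne X')+E|Z-Z'|. \tag{5.3}$$
The same bound holds for $W_j$ and for $\inf_{L'\ge L}V_{j,L'}$, so these functions are weakly continuous. By Dini's theorem, $V_{j,L}\ge W_j-o(1)$ uniformly on $\mathcal D_j$.

Following a pure policy $u$ for $\ell$ steps and then restarting optimally gives
$$V_{j,L}(\beta)\ge E_{\beta,u}V_{j,L}\big(\langle X_{\ell+1},Z\,|\,H_\ell\rangle\big)-\frac{\ell}{KL}.$$
The expectation is a finite sum, so taking lower limits yields
$$W_j(\beta)\ge E_{\beta,u}W_j\big(\langle X_{\ell+1},Z\,|\,H_\ell\rangle\big). \tag{5.4}$$

*Step 2: policies with convergent averages.* For $j\ge1$, $\beta\in\mathcal D_{j-1}$ and $u\in U$, put
$$F_{j,\ell}(\beta,u):=E_{\beta,u}W_j\big(\langle X_{\ell+1},\,Z+R_\ell/K\,|\,H_\ell\rangle\big).$$
This function is continuous. Indeed, it involves only the first $\ell$ rules of $u$, the function $W_j$ is bounded and continuous, and each conditional law is continuous in $\beta$ wherever its history has positive probability.

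We claim that if the averages $R_\ell$ converge $P_{\beta,u}$-almost surely, then
$$\lim_{\ell\to\infty}F_{j,\ell}(\beta,u)\ \text{ exists and is at most }W_{j-1}(\beta). \tag{5.5}$$
Let $L\ge\ell$. In $F_{j,L}$, replace $R_L$ by $R_\ell$ using (5.3). Then apply (5.4), conditionally on $H_\ell$, to the remaining $L-\ell$ steps. This gives
$$F_{j,L}(\beta,u)\le F_{j,\ell}(\beta,u)+E_{\beta,u}|R_L-R_\ell| .$$
Taking the upper limit in $L$ and then the lower limit in $\ell$ shows that the limit exists. Next, following $u$ for $L$ steps and continuing optimally gives
$$V_{j-1,L}(\beta)\ge E_{\beta,u}V_{j,L}\big(\langle X_{L+1},Z+R_L/K\,|\,H_L\rangle\big)\ge F_{j,L}(\beta,u)-o(1).$$
This proves (5.5).

*Step 3: sampling an optimal play.* Let $L\to\infty$ along a sequence with $V_{KL}\to\limsup_NV_N$, and run $\Gamma$ under a pure policy $u^L$ attaining $V_{KL}$. Let $\tau_1,\dots,\tau_K$ be independent of one another and of the play, with $\tau_j$ uniform on $\{(j-1)L,\dots,jL-\lceil\sqrt L\,\rceil\}$. Write $\tau=(\tau_1,\dots,\tau_K)$.

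We shall choose window lengths $\ell_1,\dots,\ell_K$ that do not depend on $L$. For large $L$ the windows are then disjoint and in order. Put $Z_0:=0$ and
$$Z_j:=Z_{j-1}+\frac1{K\ell_j}\sum_{n=\tau_j+1}^{\tau_j+\ell_j}r_n .$$
The conditional laws before and after the $j$-th window are
$$\beta_j^-:=\langle X_{\tau_j+1},Z_{j-1}\,|\,\tau,H_{\tau_j}\rangle,\qquad \beta_j:=\langle X_{\tau_j+\ell_j+1},Z_j\,|\,\tau,H_{\tau_j+\ell_j}\rangle .$$

Suppose that $\ell_1,\dots,\ell_{j-1}$ have been chosen, so that $\beta_j^-$ is defined. Pass to a further subsequence along which $(\beta_j^-,u^L[H_{\tau_j}])$ converges in law to some $\nu_j$. The $S$-marginal of $\beta_j^-$ is $b_{\tau_j}$. So by Lemma 2, (5.5) applies $\nu_j$-almost everywhere. By bounded convergence we can choose $\ell_j$ with
$$\int F_{j,\ell_j}\,d\nu_j\le\int W_{j-1}\,d\nu_j+K^{-2}.$$
The Markov property, continuity, and (5.4) now give, in turn,
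$$\begin{aligned}
E\,W_j(\beta_j)&=E\,F_{j,\ell_j}\big(\beta_j^-,u^L[H_{\tau_j}]\big)\\
&\le E\,W_{j-1}(\beta_j^-)+K^{-2}+o(1)\\
&\le E\,W_{j-1}(\beta_{j-1})+K^{-2}+o(1).
\end{aligned}$$
Summing over $j$ along the final subsequence, we obtain
$$Ef(Z_K)\le\liminf_NV_N+K^{-1}+o(1).$$

Given the play, $Z_K$ is the average of $K$ independent variables with values in $[0,1]$. The mean of the $j$-th variable differs from the average reward over stages $(j-1)L+1,\dots,jL$ by $o(1)$, uniformly in the play. Hence $E|Z_K-R_{KL}|\le K^{-1/2}+o(1)$, and
$$\limsup_NV_N\le\liminf_NV_N+K^{-1}+K^{-1/2}.$$
Since $K$ is arbitrary, the proof is complete. □

**Corollary 4** *Whether or not rewards are observed, $\lim_N\alpha_k^N$ exists for all but countably many $k$.*

*Proof*: For $k'<k$, apply Theorem 5 to a continuous $f$ lying between the indicators of $[k,\infty)$ and $[k',\infty)$. This gives $\limsup_N\alpha_k^N\le\liminf_N\alpha_{k'}^N$. Now let $k'\uparrow k$, where $k$ is a continuity point of the monotone function $k\mapsto\liminf_N\alpha_k^N$. □

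**Remark 2** The results of [9] are also algorithmic, and this feature cannot survive in full generality. Give a probabilistic finite automaton an extra action that stops it and then pays 1 forever if it has accepted. Then $\alpha_1$ is the supremum of the acceptance probabilities, which no algorithm can approximate (see Madani, Hanks and Condon [11]). In the setting of Theorem 3, however, the candidate jumps come from linear programs, and the heights are reachability values of a multi-environment MDP with a prior. The computation of such values is studied by Bordais and Raskin [2].
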